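# The Complexity of Strong Regret in Combinatorial Network Optimization with Restless Markovian Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning policies for networks with Markovian edge weights are usually compared with the best fixed structure. A genie that adapts to its observations can earn much more, and it has been open whether an efficient policy can compete with it. We prove that a polynomial-time policy whose regret against this genie is polynomial in the system size and of order $n^{1-\alpha}$ in time exists if and only if PSPACE = BPP.

The obstacle appears already when one of $N$ independent Gilbert–Elliott channels is sensed per slot, although actions have no effect on the dynamics. Computing the optimal throughput of this system is EXP-complete, and PSPACE-complete when all numbers are polynomially bounded. Richer action sets give constant gaps. For bipartite matching, approximation within some constant factor is NP-hard. For general action sets with polynomial-time linear optimization, it is NP-hard to improve on the best fixed action by any fixed percentage, even when the genie beats that action by an arbitrarily large constant factor.

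## I. Introduction

Many network protocols repeatedly choose a path, a tree or a matching in a graph whose edge weights vary with time. Suppose that each weight follows its own Markov chain and is seen only when the edge is used. Each choice then has two effects: it collects a reward, and it determines what is known in the next slot.

Gai, Krishnamachari and Liu [1] gave a learning policy for this setting that needs only polynomial storage and a solver for the deterministic problem. Its regret is logarithmic against a genie that always plays one action. They left open the design of policies that compete with a genie allowed to switch actions. Regret against this dynamic genie is called *strong regret*.

We determine when this can be done efficiently.

- **Planning (Theorem 2).** For one play per slot among independent, positively correlated on/off channels, computing the optimal average reward is EXP-complete. No polynomial-time algorithm exists, unconditionally. With polynomial mixing times and inverse-polynomial accuracy, the problem is PSPACE-complete.
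- **Learning (Theorem 3).** Polynomial strong regret is attainable in polynomial time if and only if PSPACE = BPP. Attaining it with storage polynomial in the input length would imply PSPACE = EXP.
- **Approximation (Theorems 4 and 5).** Unless NP ⊆ BPP, efficient policies lose a constant fraction of the reward for matchings. For general action sets with an efficient deterministic solver, they cannot guarantee any fixed percentage above the single-action benchmark of [1].

Section II reviews earlier work and Section III gives the model. Section IV describes the main reduction, and Section V analyzes it. Section VI treats network applications, and Section VII concludes.

## II. Related Work

### A. Weak regret

Logarithmic regret against the best single arm was obtained by Tekin and Liu [2] and by Liu, Liu and Zhao [3]. The combinatorial version is due to [1].

### B. Strong regret

Dai *et al.* [4] obtain nearly logarithmic strong regret for identical channels when the myopic policy is optimal. Tekin and Liu [5] obtain it under structural assumptions, and Ortner *et al.* [6] prove a general $\tilde O(\sqrt n)$ bound. Both [5] and [6] plan over the joint information state of all arms. Jung and Tewari [7] take the planning rule as given. Barak *et al.* [8] learn efficiently, but against a myopic genie.

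### C. Planning and scheduling

The hardness result usually quoted in this literature is that of Papadimitriou and Tsitsiklis [9]. It uses arms with many states and action-dependent transitions, so it does not cover the present model. We know of no published hardness result for on/off channel selection. For identical positively correlated channels the myopic policy is optimal [10]. For unequal channels, Guha, Munagala and Shi [11] give a $(2+\epsilon)$-approximation.

Periodic scheduling with exact periods is NP-hard [12], [13]. Pinwheel scheduling was recently shown to be NP-hard [14] and, with binary deadlines, PSPACE-complete [15].

We borrow several ideas. Reserving residue classes with coprime periods, and encoding colorings by periods, come from [12]–[14]. Periodic formulas come from Orlin [16] and are also used in [15]. Crossing variable and clause paths follows Even, Itai and Shamir [17]. The potential in Lemma 6 is a form of the Lagrangian dual in [11]. The star construction in Theorem 5 follows Feige [23].

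## III. Problem Formulation

We use the model of [1] with 0–1 actions. Each of $N$ edges carries a finite ergodic Markov chain. The chains are independent, start from their stationary laws, and move in every slot regardless of the actions. In each slot a policy picks an action from $\mathcal F\subseteq\{0,1\}^N$, observes the states of the selected edges, and collects their nonnegative, state-dependent rewards.

Let $\gamma^*$ be the largest mean reward of a single action. Let $V(n)$ be the largest expected reward in $n$ slots of a policy that knows the transition matrices and receives the same feedback. The strong regret of a policy $\phi$ is
$$\mathfrak R^\phi(n)=V(n)-\mathbb E^\phi[\text{reward in slots }1,\dots,n].$$

An instance is *$B$-bounded* if all transition probabilities are at least $1/B$ and all rewards are fractions in $[0,1]$ with denominator at most $B$. Each chain then has at most $B$ states and mixing time $O(B)$.

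**Lemma 1.** *For a $B$-bounded instance, $\rho^*=\lim V(n)/n$ exists and $n\rho^*-NB\le V(n)\le n\rho^*$.*

*Proof.* By stationarity, $V$ is superadditive. Write each transition matrix as $\frac1B\Pi+(1-\frac1B)\tilde P$, where every row of $\Pi$ is the stationary law. A policy with a stationary start can imitate one that starts from known states. For each edge it draws a geometric time of mean $B$, simulates the edge with $\tilde P$ before that time, and uses the real edge from then on. The simulated states have the right law, and the expected loss is at most $NB$. Hence $V+NB$ is subadditive. Apply Fekete's lemma to both sequences. ∎

A *channel* $(\pi,\lambda,r)$ has states 0 and 1, with rewards $0$ and $r$. In each slot it keeps its state with probability $\lambda\in[0,1)$. Otherwise it *refreshes* to an independent Bernoulli$(\pi)$ state. This is the Gilbert–Elliott model. A *channel selection* instance consists of channels, of which exactly one is played per slot.

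The promise problem CHANNEL VALUE has as input an integer $B$, a $B$-bounded channel selection instance and a threshold $v$, all with denominators at most $B$. It asks whether $\rho^*\ge v+1/B$ or $\rho^*\le v$.

A *learning policy* is given $N$, $B$, $n$, the state spaces, the rewards and a membership circuit for $\mathcal F$. It may randomize. It has *polynomial strong regret* if $\mathfrak R(n)\le \mathrm{poly}(N,B)\,n^{1-\alpha}$ on all $B$-bounded instances, for a fixed $\alpha>0$.

## IV. Reduction Design

A reduction to channel selection faces two difficulties.

(1) Actions cannot write to the chains. The only memory that they control is the time of the last observation of each channel. We therefore store bits in one-slot shifts of a schedule.

(2) Independent ergodic chains have no common clock. We add channels that force a good policy to build a prescribed periodic timetable by itself.

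We first construct a scheduling game. Section V turns its tasks into channels.

### A. The scheduling game

A *task* has a gap set $K$. It is *rigid* with period $k$ if $K=\{k\}$, and *flexible* if $K=\{k,k+1\}$. We call these two gaps *short* and *long*.

A schedule plays one task in each slot or leaves the slot idle. It is *valid* on an interval if, within that interval, each task is played in every $\max K$ consecutive slots and its successive plays differ by an element of $K$.

After slot $t$, an independent fair sign $\xi_t\in\{-1,1\}$ is revealed. Let $I_t$ indicate that slot $t$ is idle. The score over $T$ slots is
$$S=\sum_{t=2}^T\xi_{t-1}I_{t-1}I_t .$$

### B. The formula

We use two results on public-coin interactive proofs with perfect completeness and soundness error $1/2$. Every language in PSPACE has such a proof with a polynomial-time verifier [18]. Every language in P has one with a logarithmic-space, polynomial-time verifier [19]. By padding, every language in EXP has one with a polynomial-space, exponential-time verifier.

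**Lemma 2.** *Let $\mathcal L\in\mathrm{EXP}$. From an input $w$ one can compute in polynomial time an integer $H\le2^{\mathrm{poly}(|w|)}$ and a 3-CNF $\Psi(z,z')$ on $\{0,1\}^m\times\{0,1\}^m$, not involving the first coordinate of $z'$, with the following properties.*

*(a) If $w\in\mathcal L$, a rule maps every bit sequence $c_0,c_1,\dots$ to vectors $z_0,z_1,\dots$ with $z_j^1=c_j$ and every $\Psi(z_{j-1},z_j)$ true. The other coordinates of $z_j$ depend only on $c_0,\dots,c_{j-1}$.*

*(b) Let $w\notin\mathcal L$. Let $(c_j,z_j)_{j=0}^H$ be random, with each $c_j$ a fair bit independent of $(c_0,\dots,c_{j-1},z_0,\dots,z_{j-2})$. Then the probability that all $z_j^1=c_j$ and all $\Psi(z_{j-1},z_j)$ hold is at most $1/2$.*

*If $\mathcal L\in\mathrm{PSPACE}$, then $H$ can be taken polynomial.*

*Proof.* Let the verifier take exactly $H_0$ steps, each reading one prover bit and then one coin, and ignoring them when they are not needed. The vector $z$ holds a coin $z^1$, a prover bit $z^2$, a clock modulo $3H_0$, a verifier configuration and auxiliary gate values.

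The formula says that the clock is legal and advances, and that the configuration is updated as follows. At clock values $0 \bmod 3$ it stores $z^2$. At values $1\bmod 3$ it waits. At values $2\bmod3$ it takes a verifier step with coin $z^1$. When the clock wraps, the verifier must accept and is reset. The gate values express this as a 3-CNF. The honest prover gives (a).

For (b), put $H=6H_0$ and condition on $z_0$. Its clock determines a complete run of the verifier that begins with a reset at an index in $[1,3H_0]$. Each coin used in that run is independent of the earlier coins and of all prover bits read before it. So the run accepts with probability at most $1/2$. ∎

### C. Tasks that carry the computation

**Numbers.** Number the variables $1,\dots,m$ and the clauses $m+1,\dots,\nu$. Choose a prime $g\in[6\nu+2,12\nu+4]$. Let $d_1,\dots,d_\nu$ be the first primes above $320\nu^2$, and put $D_i=gd_i$. Call the next $3\sum_iD_i+1$ primes *reserved*, and let $d_*$ be the largest of them.

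Put $\bar M=16d_*^7$, and let $R$ be the power of two in $[8\bar M,16\bar M)$. Choose an odd $M\in[\bar M,2\bar M]$ such that $Q=6RM$ satisfies
$$\frac1{8\nu}\le \operatorname{frac}(Q/D_i)\le1-\frac1{8\nu}\qquad\text{for all }i.\tag{1}$$
Such an $M$ exists. As $M$ runs over $D_i$ consecutive odd numbers, $Q$ takes every residue modulo $D_i$. So each $i$ excludes at most a fraction $2(\frac1{4\nu}+\frac1{D_i})<\frac1\nu$ of the candidates.

**Main tasks.** For each $i\le\nu$ there is a flexible *main task* with short gap $k_i=\lfloor Q/D_i\rfloor$. *Station* $s$ is located at time $\lfloor sQ/g\rfloor$, and stations are numbered modulo $g$. Variables *restart* at station 0, and clauses restart at station $3\nu+1$.

Give each literal occurrence its own station: one of $1,\dots,3\nu$ for a literal of $z'$, and one of $3\nu+2,\dots,6\nu+1$ for a literal of $z$. Set $y_i(s)=20i$, with one exception. If station $s$ belongs to literal $l\in\{0,1,2\}$ of clause $i'$, and this literal is false when variable $i$ has value $\bar z$, set
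$$y_i(s)=20i'+4l-2\bar z .$$

The *base path* $b_i:\mathbb Z\to\mathbb Z$ has short and long steps and satisfies
$$b_i(sd_i)=\lfloor sQ/g\rfloor+y_i(s),\qquad b_i(u+D_i)=b_i(u)+Q .$$
Between consecutive stations, the required number of long steps is within $30\nu+1$ of $d_i\operatorname{frac}(Q/D_i)$. By (1) it lies in $[8,d_i-8]$. We make the first eight steps after each station short and the last eight long.

A *route* runs from a restart index $u_0$ to the next one, through the slots
$$b_i(u_0+u)+\min(u,\,D_i-u,\,o),\qquad 0\le u\le D_i .$$
A variable has options $o\in\{0,2\}$, meaning value $o/2$. A clause has options $o\in\{0,4,8\}$, meaning that it selects literal $o/4$. All gaps on a route are legal.

At a station, all route slots are an even distance apart. Two routes of different tasks meet there exactly when a clause selects the station's literal and the variable falsifies it.

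The *probe slots* are $b_1(jD_1+1)-1$, for $j\in\mathbb Z$. Each immediately precedes the two slots between which variable 1 chooses after a restart. Let $F$ be the $Q$-periodic set of all route slots and probe slots. A route slot with index $u$ on path $b_i$ has *position* $u/D_i\in\mathbb Q/\mathbb Z$. Probe slots have position $1/D_1$.

**Anchors.** For each $f\in F$ modulo $Q$, take a different reserved prime $D_f$ and add a flexible *anchor* task with short gap $\lfloor Q/D_f\rfloor$. Fix for it a $Q$-periodic path through $f+Q/2$ with $D_f$ legal steps per period. Since $D_f$ is odd, the two steps adjacent to $f+Q/2$ can be made equal, and we do so. If $f$ has position $\theta$, the $u$-th slot after $f+Q/2$ has position $\theta+u/D_f$.

Main tasks and anchors are called *track tasks*. The positions of track task $\tau$ form a coset $\Theta_\tau$ of $\frac1{D_\tau}\mathbb Z$.

Let $\tilde G$ consist of $F$, the anchor paths, and their translates by multiples of $Q/2$, with the same positions. Each step differs from $Q/D_\tau$ by at most 1. Hence a slot $t\in\tilde G$ of position $\theta$ satisfies
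$$t\equiv Q\theta+e\pmod{Q/2},\qquad |e|\le3d_* .\tag{2}$$
For $t\in F$ this holds modulo $Q$, with $|e|\le 2d_*$.

A *lane* is a residue class modulo $M$. Let $G$ be the set of lanes that meet $\tilde G$. Then $|G|\le d_*^2<M/3$.

### D. Tasks that build the timetable

Put $h=(M+1)/2$, $J=H+4$ and $P=200(JQ)^2$. Choose a lane $x_0$ with $x_0,x_0\pm h\notin G$.

Assign the first $M-1$ primes $p_x\ge5$ to the lanes $x\ne x_0$. Let $P_x=p_x^{n_x}$ be the least power of $p_x$ that is at least $P$. Put $M_x=3M$ if $x\in G$, and $M_x=M$ otherwise. Table I lists the remaining tasks.

| Family | Tasks |
|---|---|
| Wall | One rigid task of period $M$ |
| Label $x$, for $x\neq x_0$ | $p_x-1$ rigid tasks of period $M_xp_x^j$ for each $1\le j<n_x$, and $p_x-2$ of period $M_xP_x$ |
| Padding | $(2R-1)\lvert G\rvert$ rigid tasks of period $3MR=Q/2$ |
| Tie $x$, for $x,x+h\ne x_0$ | One flexible task with $2k+1=Mq_x$, where $q_x=3P_xP_{x+h}$ |

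*Table I. Timetable tasks.*

The labels occupy lanes, and the ties force those lanes into the intended order. The padding leaves $|G|$ small openings, and the anchors force exactly one opening into each lane of $G$.

Let $k_{\max}$ be the largest gap of any task, and put
$$T_0=k_{\max}^2,\qquad T=8JQ(T_0+3JQ),\qquad \eta=\frac1{8JQ}.$$
The construction takes polynomial time and has polynomially many tasks. All its numbers are at most $\mathrm{poly}(|w|,H)$.

## V. Analysis of Complexity and Regret

We first show that the game decides $\mathcal L$.

**Theorem 1.** *(a) If $w\in\mathcal L$, there are an always-valid strategy on $[1,\infty)$ and a residue $t_0$ with the following property. For $t\equiv t_0\pmod Q$, slot $t-1$ is idle, and slot $t$ is idle exactly when $\xi_{t-1}=1$. The strategy uses no other signs.*

*(b) If $w\notin\mathcal L$, every strategy on $[1,T]$ satisfies*
$$\mathbb E S\le T\Big(\frac1{2Q}-\eta+\mathbb P(\text{the schedule is invalid})\Big).$$

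The proof uses three lemmas. The first says that reduction modulo $M$ creates no coincidences.

**Lemma 3.** *(i) In each lane of $G$, the slots of $\tilde G$ have one position and form one class modulo $Q/2$. Slots of $F$ in one lane are congruent modulo $Q$.*

*(ii) No two lanes of $G$ differ by $h$.*

*(iii) The only three consecutive lanes in $G$ are the probe lane and the two following it.*

*(iv) If at least $D_\tau$ successive plays of a track task $\tau$ have legal gaps and lie in lanes of $G$, their positions advance by $1/D_\tau$ and run through $\Theta_\tau$.*

*Proof.* Let $t,t'\in\tilde G$ have positions $\theta,\theta'$. Suppose that
$$t'-t\equiv Q\alpha+e\pmod{M/2},$$
where $\alpha$ is $0$ or some $1/D_\tau$, and $|e|\le1$. Put $\omega=\theta'-\theta-\alpha$. Its denominator is at most $d_*^6$ and is coprime to $12R$.

By (2), $Q\omega=\frac M2\cdot12R\omega$ is within $6d_*+1$ of a multiple of $M/2$. If $\omega$ were not an integer, this distance would be at least $M/(2d_*^6)\ge8d_*$. Hence $\theta'=\theta+\alpha$. The error terms then sum to a multiple of $M/2$ of absolute value below $M/2$, so they cancel. The congruence therefore holds modulo $Q/2$ as well.

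Taking $\alpha=e=0$ gives (i), using (2) modulo $Q$ for $F$. Taking $\alpha=0$ and $e=1/2$ gives (ii), because $Q/2$ is an integer.

Taking $\alpha=0$ and $e=1$ shows that consecutive lanes have the same position. A position with a reserved prime in its denominator has only one lane. Slots at a station are an even distance apart. At any other position, the route offsets have the form $\{0,\min(u,2)\}$ or $\{0,\min(u,4),\min(u,8)\}$. Three consecutive slots therefore occur only where the probe is added. This proves (iii).

Taking $\alpha=1/D_\tau$ shows that the positions in (iv) run through some coset $\Theta$ of $\frac1{D_\tau}\mathbb Z$. Let $d=d_\tau$ for a main task and $d=D_\tau$ for an anchor. If one point of $\Theta$ had a reserved prime $D_f\ne d$ in its denominator, all would. Then $\Theta\subseteq\Theta_f$, which has no two points differing by $1/d$, a contradiction. Some point of $\Theta$ has $d$ in its denominator. As it involves no other reserved prime, it lies in $\Theta_\tau$. So $\Theta=\Theta_\tau$. ∎

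**Lemma 4.** *(a) The tasks of Table I have a valid periodic schedule that avoids $\tilde G$.*

*(b) Every valid schedule on $[1,T]$ admits a change of time $t\mapsto\pm t+b$ after which each slot unused by rigid tasks lies in one of the following classes:*

- *fewer than $2M$ **label holes**, which are residue classes with moduli at least $MP$;*
- *$|G|$ **padding holes**, which are classes modulo $Q/2$ contained in lanes of $G$.*

*The change of time and the holes are determined by the first $T_0$ slots.*

*Proof.* Call a class modulo $3M$ a *sub-lane*.

(a) Put the wall in lane $x_0$. Put label $x$ in lane $x$. If $x\in G$, use a sub-lane disjoint from $\tilde G$, which exists by Lemma 3(i). Place the label's tasks in order of increasing period, each level inside the class left free by the previous one. Two classes modulo $M_xP_x$ remain free. The padding exactly fills the other sub-lanes of $G$, apart from $\tilde G$.

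Give each tie its own free class of label $x$ and its own free class of label $x+h$. Their moduli divide $Mq_x$ and, by Lemma 3(ii), have greatest common divisor $M$. Also $k+1\equiv h\pmod M$. By the Chinese remainder theorem, some $t$ in the first class has $t+k+1$ in the second. Play the tie from $t$ with alternating long and short gaps.

(b) Each rigid task occupies one residue class. These classes are disjoint in $\mathbb Z$, since two intersecting classes meet within $T_0$ slots.

Inside a sub-lane $\{s+3Mu\}$, a task of label $x$ occupies a class of $u$ modulo a power of $p_x$. A padding task occupies a class modulo $R$, and the wall occupies everything. These moduli are coprime, so different families cannot meet the same sub-lane.

The wall and each label outside $G$ meet at least three sub-lanes. Each label in $G$ meets at least one. The padding meets at least $2|G|$, because $|G|<R$. These bounds sum to $3M$, so all are equalities.

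Thus label $x$ lies in one class modulo $M_x$, inside a lane $\sigma(x)$. By density it leaves exactly two classes modulo $M_xP_x$ free. The padding leaves exactly $|G|$ classes modulo $Q/2$ free. There are at most $3M$ holes in all.

Let $\sigma(x_0)$ be the wall's lane, and write the other lanes as $\sigma(x_0)+sh$ with $1\le s\le M-1$. A gap of tie $x$ changes $s$ by $+1$ if it is long and by $-1$ if it is short. The tie cannot enter the wall's lane. Two of its plays in one lane are therefore $2j$ gaps and $jMq_x$ slots apart, for some $j$.

If both plays lie in one padding hole, then $R\mid j$. If both lie in one hole of a label $y\notin\{x,x+h\}$, then $P_y\mid j$. Since $R,P_y>3M$, the first $6M+2$ plays of the tie visit each such hole at most once. So two successive plays both lie in holes of labels $x$ and $x+h$. They lie in different lanes, which gives
$$\sigma(x+h)-\sigma(x)=\pm h .$$

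The walk $\sigma(x_0+h),\sigma(x_0+2h),\dots,\sigma(x_0-h)$ never backtracks. Suppose $\sigma(x-h)=\sigma(x+h)$. Then $x\pm h\in G$, because other labels own whole lanes. By Lemma 3(ii) and the choice of $x_0$, the labels $x-2h$, $x$ and $x+2h$ exist and own three distinct lanes. All three would be neighbors of one lane, which is impossible.

Hence $\sigma(x)=\sigma(x_0)\pm(x-x_0)$. Change time so that $\sigma$ is the identity. The padding then lies in lanes of $G$. ∎

Split $[1,T]$ into *windows* of $JQ$ slots. Let $W^+$ be the window $W$ extended by $Q$ slots on each side. A tie is *due* $k$ and $k+1$ slots after each of its plays.

In a valid schedule, call $W$ *clean* if $W^+\subseteq(T_0,T]$, no label hole meets $W^+$, and no tie is due in $W^+$. Tie gaps exceed $|W^+|$, so cleanness depends only on the slots before $W^+$.

At most $4M(\frac T{MP}+1)\le 8T/P$ slots lie in label holes or have a tie due. Each affects at most three windows. So the total length of unclean windows is at most
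$$T_0+3JQ+\frac{24TJQ}{P}\le\frac T{4JQ}.\tag{3}$$

**Lemma 5.** *Let $W$ be a clean window of a valid schedule, with time changed as in Lemma 4(b).*

*(a) For each main task $i$ there is a multiple $\Delta_i\in[0,Q)$ of $M$ such that its plays in $W^+$ are $b_i(u)+o_i(u)+\Delta_i$, for consecutive $u$. Here $b_i(u)+o_i(u)\in F$ has position $u/D_i$, and $|o_i(u)|\le4d_*$. Any one of these plays determines $\Delta_i$.*

*(b) In $W$ and the two adjacent slots, each anchor uses only the lanes of its own path, and no main task uses the probe lane.*

*(c) Put $t_{i,j}=jQ+20i+k_i+\Delta_i$. Let $z_j^i=0$ if variable task $i$ is played at $t_{i,j}$, and $z^i_j=1$ otherwise. With $j_0=\lceil(\min W)/Q\rceil$, the formula $\Psi(z_{j-1},z_j)$ holds for $j_0<j\le j_0+H$.*

*Proof.* In $W^+$, track tasks use only padding holes, so Lemma 3(iv) applies.

(a) Each play of task $i$ is congruent modulo $M$ to a slot $b_i(u)+o_i(u)$ of the stated kind. The actual gap and the gap between these slots are congruent modulo $M$ and differ by at most $8d_*+1<M$. So they are equal, and the shift is constant. Reindexing $u$ by a multiple of $D_i$ puts the shift in $[0,Q)$. By Lemma 3(i), one play determines it.

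(b) An anchor has a single possible lane at every position except that of $f+Q/2$. The two adjacent steps of its path are equal, so their sum forces both gaps. The anchor therefore follows a translate of its path by a multiple of $M$, except possibly at its first and last plays in $W^+$.

For a main task, the offset $o_i(u)$ changes by $0$ or $1$ on a short base step and by $-1$ or $0$ on a long one. It is even at stations. Just before a restart it is $0$ or $1$ and the base step is long, so at the restart it is $0$. The next offset is then $0$ or $1$, whereas the probe has offset $-1$. The margins of $W^+$ contain the extra plays needed for these arguments.

(c) From eight steps after a restart to eight steps before the next, all offsets are even. They are therefore constant and equal to an option $o$ of the task. For a variable this holds from the second step on, and the offset after the first step is $o/2$. So $z_j^i$ is the value of its route in period $j$.

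The anchors together visit every lane of $G$. Hence each of these lanes contains exactly one padding hole. In a lane of $F$, the hole consists of two classes modulo $Q$, and the anchor occupies one of them throughout $W$. All plays of main tasks in that lane during $W$ are thus congruent modulo $Q$.

The variable routes of periods $j_0,\dots,j_0+H$, and the clause routes between them, are played inside $W$, because $J=H+4$. Suppose clause $i'$ selects a literal falsified by variable $i$. The two tasks are then played at $f+\Delta_{i'}$ and $f+\Delta_i$ for the same slot $f\in F$. These plays lie in one lane, so $\Delta_i\equiv\Delta_{i'}\pmod Q$. Thus $\Delta_i=\Delta_{i'}$, and two tasks occupy one slot, a contradiction. ∎

*Proof of Theorem 1.* (a) Use the schedule of Lemma 4(a), and let each anchor follow its path. Let $c_j=1$ if the sign at the probe of period $j$ is positive, and $c_j=0$ otherwise. The variables follow the routes given by Lemma 2(a), and each clause selects a true literal. The clause for $\Psi(z_{j-1},z_j)$ can do so because it restarts after $c_{j-1}$ is revealed and does not involve $c_j$.

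By Lemma 3(i), anchor paths are disjoint from each other and from $F$, and different main tasks can meet only at stations. They do not meet there, since the selected literals are true. Each probe is idle, and the next slot is idle exactly when $z_j^1=1$. Take $c_0=0$, start at slot $Q$, and renumber the slots.

(b) We may assume that the strategy is deterministic. Call $t$ a *fork* if slot $t-1$ is idle and the first $t-1$ actions have two valid completions on $[1,T]$, one idle at $t$ and one not.

Set $\hat I_t=1/2$ at a fork. Elsewhere let $\hat I_t$ be the common value of $I_{t-1}I_t$ over all valid completions, or $0$ if there are none. This quantity is fixed before $\xi_{t-1}$ is revealed. Therefore
$$\mathbb E S=\mathbb E\sum_tY_t,\qquad Y_t=\xi_{t-1}(I_{t-1}I_t-\hat I_t).$$
Always $Y_t\le1$. On a valid run, $Y_t=0$ except at forks. At a fork, $Y_t=1/2$ if $I_t=(1+\xi_{t-1})/2$, and $Y_t=-1/2$ otherwise.

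Consider a fork $t$ in a clean window. The two completions have the same holes and shifts, and the window is clean in both. The task played at $t$ in one must be played at $t+1$ in the other. It is flexible and is not a tie, so it is a track task.

The slots $t-1,t,t+1$ are all unused by rigid tasks, so they lie in the three lanes of Lemma 3(iii). An anchor has only one lane of $F$. By Lemmas 3(iv) and 5(b), the task is therefore variable 1, and $t-1$ lies in the probe lane. It follows that the change of time preserves direction, that $t=t_{1,j}$ for some $j$, and that $I_t=z_j^1$. In particular, a clean window has at most $J$ forks.

Put $c_j=(1+\xi_{t_{1,j}-1})/2$. Let $E_W$ be the event that the run is valid, $W$ is clean, direction is preserved, and $z_j^1=c_j$ for $j_0\le j\le j_0+H$. On valid runs,
$$\sum_{t\in W}Y_t\le\frac{J-1}2+\frac12\mathbf 1(E_W)+\frac{JQ}2\mathbf 1(W\text{ is unclean}).\tag{4}$$

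Condition on a history before $W$ that is compatible with $E_W$. It fixes all the times $t_{i,j}$, so $z_j$ and $c_j$ are defined on every continuation, valid or not. Since $t_{i,j}<(j+2)Q\le t_{1,j+2}-1$, the independence hypothesis of Lemma 2(b) holds. With Lemma 5(c), this gives $\mathbb P(E_W)\le1/2$.

Summing (4) over the windows and using (3),
$$\mathbb E S\le\frac T{JQ}\Big(\frac J2-\frac14\Big)+\frac T{8JQ}+T\,\mathbb P(\text{invalid}),$$
which is the claim. ∎

We can now prove the main result on planning.

**Theorem 2.** *CHANNEL VALUE is EXP-complete when $B$ is written in binary, and PSPACE-complete when $B$ is written in unary. Hardness holds with $\lambda>0$ for every channel.*

By the time hierarchy theorem, the binary problem has no polynomial-time algorithm.

The proof needs a channel that behaves like a task. Say that a channel has *status* $(x,a)$ if it was last seen in state $x$, $a$ slots ago. An unseen channel has status $(0,\infty)$. For a gap set $K$ with least element $k$, call a decision *improper* if it does one of the following:

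- plays the channel at status $(0,a)$ with $a<k$;
- skips it at status $(0,a)$ with $a\ge\max K$;
- skips it at a status $(1,a)$.

**Lemma 6.** *For $k\ge4$ and $0<\epsilon\le1/2$, there are a channel $(\epsilon,1-1/k,r)$ with $r=O(1/\epsilon)$, a number $\beta\in(0,1)$ independent of $\epsilon$, and a bounded function $\Phi$ of the status, such that in every slot*
$$\mathbb E\big[\text{reward from the channel}-\mathbf 1(\text{played})+\Phi_{\rm next}-\Phi_{\rm now}\,\big|\,\text{history, action}\big]=\beta-\ell .$$
*Here $\ell=0$ for a proper decision and $\ell\ge1/(8k^2)$ for an improper one. Also $\ell\le1$ unless the channel is skipped at a status $(1,a)$.*

*Proof.* Let $\lambda=1-1/k$. Put $\kappa=\lambda^k/k$ for a flexible task and $\kappa=(\lambda^{k-1}+\lambda^k)/(2k)$ for a rigid one. Set
$$A=\frac1{1-\lambda^k-k\kappa}\in(1,5),\qquad\beta=A\kappa,\qquad r=1+\beta+\frac{A(1-\epsilon)}{k\epsilon}.$$

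The function $\varphi(a)=A(1-\lambda^a)-1-\beta a$ equals $-1$ at $0$ and vanishes on $K$. Its increments are $\varphi(a+1)-\varphi(a)=A(\lambda^a/k-\kappa)$. Since $\lambda^k\ge1/4$, they are at least $1/(8k^2)$ for $a<k$ and at most $-1/(8k^2)$ for $a\ge\max K$.

The conditional probability of state 1 is
$$u(0,a)=\epsilon(1-\lambda^a),\qquad u(1,a)=\epsilon+(1-\epsilon)\lambda^a .$$
Define $\Phi=Au/\epsilon-1$, except that $\Phi(0,a)=\beta a$ for $a<k$. Then $r+\Phi(1,1)-\Phi(0,1)=A/\epsilon$.

A play therefore has $\ell=\Phi-(Au/\epsilon-1)$. This is $-\varphi(a)$ at status $(0,a)$ with $a<k$, and zero otherwise.

A skip has $\ell=\beta+\Phi(x,a)-\Phi(x,a+1)$. At $(0,a)$ this is zero for $a<\max K$, and $\varphi(a)-\varphi(a+1)\le\beta$ for finite $a\ge\max K$. It equals $\beta$ at $(0,\infty)$ and is at least $\beta$ at $(1,a)$. Finally, $\beta\ge1/(4k)$. ∎

*Proof of Theorem 2.* **Membership.** By Lemma 1 it suffices to compute $V(n)$ for $n=4NB^2$. For unary $B$, depth-first search of the decision tree uses polynomial space. For binary $B$, dynamic programming over the at most $(2n+1)^N$ status vectors takes exponential time.

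**The instance.** Replace each task by its channel from Lemma 6. Add a channel $(1/2,\lambda_0,2)$, numbered 0, whose play represents an idle slot. With $N$ channels in all, take
$$\delta=\frac1{8k_{\max}^2},\qquad\lambda_0=\frac{\delta\eta}{100T},\qquad\epsilon=\frac{\lambda_0^2}{N^2T}.$$

Write the reward of channel 0 as $1+\xi_t$. If that channel was last seen $a$ slots ago, $\xi_t$ has conditional mean $\lambda_0^a\xi_{t-a}$. Let $\ell(t)$ be the sum of the losses $\ell$ over the task channels. Summing Lemma 6 shows that the expected reward of any policy in $n$ slots is
$$n\Big(1+\sum_i\beta_i\Big)+\mathbb E\sum_{t=2}^n\big(\lambda_0\xi_{t-1}I_{t-1}I_t-\ell(t)\big),\tag{5}$$
up to an error of at most $n\lambda_0^2+O(1)$. The last term is bounded uniformly in $n$ and in the policy. Put $\rho_0=1+\sum_i\beta_i+\lambda_0/(2Q)$.

**Case $w\in\mathcal L$.** Follow the strategy of Theorem 1(a), with one override: a task channel just seen in state 1 is played again. The planned schedule continues in the background. If an override hides a probe, the strategy receives a private fair sign instead.

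We have $\ell(t)\le N$ always. For $t>k_{\max}+1$, we have $\ell(t)=0$ unless a task channel was in state 1 in the preceding $k_{\max}+1$ slots. Thus $\mathbb E\ell(t)\le N^2T\epsilon=\lambda_0^2$.

An override occurs at $t-1$ or $t$ with probability at most $2N\epsilon\le\lambda_0$, and it makes the score term zero. Without one, the score term for $t\equiv t_0$ is $\mathbf 1(\xi_{t-1}=1)$, a variable of mean $1/2$. For other $t$, the planned value of $I_{t-1}I_t$ is fixed before slot $t-1$, so the planned term has mean at least $-\lambda_0$. By (5),
$$\rho^*\ge\rho_0-4\lambda_0^2 .$$

**Case $w\notin\mathcal L$.** Consider any policy and any block of $T$ slots. Given the earlier history, define a game strategy by reporting state 0 for every task channel and the game's signs for channel 0.

Couple the game's signs with the refresh values of channel 0. Except with probability
$$\zeta\le T(\lambda_0+N\epsilon)\le2T\lambda_0,$$
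channel 0 refreshes in every slot of the block and all task channels are in state 0 throughout it. On that event the two runs agree, and an invalid schedule contains an improper decision. Hence
$$\mathbb P(\text{invalid})\le\zeta+\frac1\delta\,\mathbb E\sum_{\rm block}\ell(t).$$

The expected real score in the block is at most $\mathbb ES+2T\zeta+1$. By Theorem 1(b), the block's contribution to the expectation in (5) is at most
$$\lambda_0T\Big(\frac1{2Q}-\eta+3\zeta+\frac1T\Big)+\Big(\frac{\lambda_0T}\delta-1\Big)\mathbb E\sum_{\rm block}\ell(t).$$
The last term is nonpositive, and $3\zeta+1/T+\lambda_0\le\eta/2$. Therefore
$$\rho^*\le\rho_0-\lambda_0\eta/2 .$$

**Encoding.** The two cases differ by at least $\lambda_0\eta/4$. Scale the rewards into $[0,1]$, and round them and the threshold to a small fraction of the scaled gap. Changing each reward by at most $e$ changes $\rho^*$ by at most $e$. The powers $\lambda^k$ are approximated in polynomial time by repeated squaring. A value $B\le\mathrm{poly}(|w|,H)$ suffices. It has polynomially many bits for $\mathcal L\in\mathrm{EXP}$, and polynomial size for $\mathcal L\in\mathrm{PSPACE}$. ∎

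Theorem 2 yields the answer to the learning question.

**Theorem 3.** *(a) A learning policy with polynomial strong regret, running in time polynomial in $N$, $B$, $n$ and the circuit size, exists if and only if PSPACE = BPP.*

*(b) If a policy has polynomial strong regret for channel selection using $\mathrm{poly}(N,\log B,\log n)$ bits of working storage, then PSPACE = EXP.*

*Both necessary conditions hold even for channel selection with known transition matrices.*

*Proof.* Given an instance of CHANNEL VALUE, choose $n=\mathrm{poly}(N,B)$ such that the regret bound plus $NB$ is at most $n/(4B)$. By Lemma 1, the policy's expected reward per slot lies in $[\rho^*-\frac1{4B},\rho^*]$. Averaging $O(B^2)$ simulated runs decides the instance with bounded error.

For unary $B$, a polynomial-time policy thus gives PSPACE ⊆ BPP. For binary $B$, a policy as in (b) puts EXP in probabilistic polynomial space, which equals PSPACE [20].

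Conversely, assume PSPACE = BPP. Every polynomial-space computation below can then be done in randomized polynomial time, with total error probability at most $1/n$. Put $n_1=\lceil n^{4/5}\rceil$ and $n_2=\lceil n^{1/5}\rceil$.

For each edge contained in some action, find such an action and play it for $n_1$ slots. Empirical frequencies of states and of successive pairs have variance $O(B/n_1)$, and stationary probabilities are at least $1/B$. So the empirical stationary laws and transition rows have expected total error $\mathrm{poly}(N,B)/\sqrt{n_1}$.

Wait another $n_1$ slots. Then, in each block of $n_2$ slots, run an optimal $n_2$-slot policy for the estimated model. Its actions are computable in polynomial space.

Given the exploration data, the law of the states in a block is within $N(1-1/B)^{n_1}$ of the stationary law in total variation. The stationary and estimated laws of a block differ by $\mathrm{poly}(N,B)\,n_2/\sqrt{n_1}$ in expectation. Each block therefore earns at least $V(n_2)-\mathrm{poly}(N,B)\,n_2^2/\sqrt{n_1}$. By Lemma 1, the regret is at most
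$$\mathrm{poly}(N,B)\Big(n_1+n_2+\frac n{n_2}+\frac{nn_2}{\sqrt{n_1}}\Big)=\mathrm{poly}(N,B)\,n^{4/5}.\qquad∎$$

## VI. Applications

### A. Shortest paths and spanning trees

Choosing one of $N$ parallel edges is a special case of choosing a path or a spanning tree. It is also matching with a single user. Replacing each reward $r\in[0,1]$ by a delay $1-r$ preserves additive gaps. The lower bounds of Theorems 2 and 3 therefore hold for all three problems.

### B. Bipartite matching for channel allocation

With many users, the gap becomes a constant fraction of the throughput and the mixing times become constants.

**Theorem 4.** *There are a constant $c>0$ and a fixed finite list of channels such that approximating $\rho^*$ within a factor $1-c$ is NP-hard for bounded-degree bipartite matching with edges from that list.*

*Proof.* For some $c_0>0$, it is NP-hard to distinguish 3-colorable 5-regular graphs from those in which every 3-coloring leaves at least a fraction $c_0$ of the edges monochromatic [21].

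Greedily color such a graph properly with the six primes $5,7,11,13,17,19$, and let $p(u)$ be the prime of vertex $u$. Create a user for each vertex and a shared band for each graph edge. Join user $u$ to its five shared bands by channels for rigid tasks of period $3p(u)$, as in Lemma 6.

Give each user three private bands as well. Two carry rigid tasks of periods 6 and 9. The third is the memoryless channel $(1/2,0,2)$. Actions are the matchings that serve every user.

With $U$ users, Lemma 6 shows that the average reward is $U+\sum_i\beta_i\le8U$, minus the average total loss $\ell$.

Suppose the graph is 3-colorable. Give the five shared tasks of $u$ distinct classes modulo $3p(u)$, all congruent modulo 3 to the color of $u$. Put its private tasks in the other two residues modulo 3. This schedule is a matching in every slot.

Follow it, but replay all task edges just seen in state 1 and drop the scheduled edges that conflict with them. Unserved users take their memoryless bands. After the first 58 slots, a task has zero loss unless it or an adjacent task was in state 1 in the preceding 58 slots. Its loss never exceeds 1. The average total loss is thus $O(\epsilon U)$.

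In the other case, consider any $57^2$ consecutive slots. Call a user *faulty* if one of its seven tasks has an improper decision or is in state 1 during these slots. The tasks of the other users occupy residue classes, and adjacent such tasks occupy disjoint classes.

Two distinct periods in our list have greatest common divisor 3. So a nonfaulty user's private tasks take two residues modulo 3, and all its shared tasks take the third. Use that residue as its color. Adjacent nonfaulty users get different colors, so at least $c_0U/2$ users are faulty.

The expected loss per slot is therefore at least
$$\frac{c_0/2-7\cdot57^2\epsilon}{8\cdot57^4}\,U .$$
For a small fixed rational $\epsilon$, the two cases differ by $\Omega(U)$. ∎

### C. General action sets with a linear optimization solver

The policy of [1] applies to any action set over which linear objectives can be maximized. At this level of generality, its benchmark $\gamma^*$ cannot be improved efficiently.

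**Theorem 5.** *For every integer $C\ge2$ there is a single channel for which it is NP-hard to distinguish*
$$\rho^*\ge C\gamma^*\qquad\text{from}\qquad\rho^*\le(1+1/C)\gamma^*,$$
*on instances whose edges are independent copies of that channel and whose action sets admit polynomial-time linear optimization.*

*Proof.* Put $L=48C^2$, $\lambda=1-\frac1{4L}$, $W=\lceil4L\ln4L\rceil$ and $\eta_0=1/(LW^2)$. The channel is $(\frac1{4L^2},\lambda,1)$.

We reduce from Label Cover [22], [23]. An instance is a biregular bipartite graph whose edges, called *constraints*, carry maps $\psi_e:\Sigma\to\Sigma'$. A labeling satisfies $e$ if $\psi_e$ sends its left label to its right label. For every fixed $\eta_0>0$ there are fixed alphabets for which it is NP-hard to distinguish satisfiable instances from those where no labeling satisfies more than a fraction $\eta_0$ of the constraints.

A *star* $s$ is a right vertex together with an $L$-tuple $(e_1,\dots,e_L)$ of its constraints, with repetition allowed. Take $L^2|\Sigma|$ copies of each star, and let $\nu$ be the total number. For each star $s$, index $l\le L$ and label $a'\in\Sigma'$, create a *cell* $(s,l,a')$ of $4L^2$ edges. Each cell has mean reward 1. There are three kinds of action.

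- A *survey* chooses an index $l$ and a left labeling. For each star it plays the whole cell $(s,l,\psi_{e_l}(a))$, where $a$ labels the left end of $e_l$.
- A *harvest* chooses a label $a'_s$ for each star and plays one edge from each of the $L$ cells $(s,l,a'_s)$.
- One further action plays $24CL^2\nu$ additional edges.

Linear optimization splits over left vertices for each survey index, and over stars for harvests. It therefore takes polynomial time. The last action has the largest mean, so $\gamma^*=6C\nu$.

Suppose a labeling satisfies all constraints. Alternate $L$ surveys, one for each index, with $L$ harvests, always using that labeling. Harvest an edge seen in state 1 whenever the cell has one. A cell has such an edge with probability at least $1/2$. The edge does not refresh before the harvest with probability at least $\lambda^{2L}\ge1/2$. Hence $\rho^*\ge\nu L/8=C\gamma^*$.

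Now suppose no labeling satisfies more than a fraction $\eta_0$. We bound the expected reward of any policy in a slot $t$.

*Surveys.* Let $\nu_{l,u}$ count the stars whose $l$-th constraint has left end $u$. It is zero or at least $L^2|\Sigma|$. For each label of $u$, the corresponding cells have total reward with mean $\nu_{l,u}$ and variance at most $\nu_{l,u}$. The expected largest absolute deviation over labels is at most $\sqrt{|\Sigma|\nu_{l,u}}\le\nu_{l,u}/L$. Summing over $l$ and $u$, even the best survey chosen with full knowledge of the states has expected reward at most $2\nu$.

*Harvests.* Attribute each harvested edge in state 1 to the first slot $t'\le t$ in which it was played since its last refresh. Slot 1 counts as a refresh. At such a first play, the state is 1 with conditional probability $1/(4L^2)$. The edge then avoids refreshing through slot $t$ with probability $\lambda^{t-t'}$.

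Edges attributed to harvests therefore contribute at most $\frac{\nu L}{4L^2}\cdot4L=\nu$ in expectation. Edges attributed to surveys before slot $t-W$ contribute at most $\nu\lambda^W\cdot4L\le\nu$.

Consider the surveys in the last $W$ slots. Two surveys with different indices select the same right label on at most a fraction $\eta_0$ of the stars. Otherwise, labeling each right vertex through a random constraint and the second survey would, with the first survey's left labeling, satisfy more than a fraction $\eta_0$ in expectation. So at most $W^2\eta_0\nu$ stars have such an agreement. Each of them contributes at most $L$, and every other star contributes at most 1. These edges contribute at most $2\nu$.

The last action contributes at most $6C\nu$ in expectation. Altogether,
$$\rho^*\le(6C+2+4)\nu=(1+1/C)\gamma^*.\qquad∎$$

Since $V(n)\le n\rho^*$, these gaps also limit policies. Unless NP ⊆ BPP, no polynomial-time policy, run for polynomially many slots, earns $(1+2/C)\gamma^*$ per slot on every such instance with $\rho^*\ge C\gamma^*$. Simulating it would distinguish the two cases of Theorem 5. The same argument turns Theorem 4 into a constant-fraction loss for matching policies.

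## VII. Conclusion

Competing efficiently with the dynamic genie is possible exactly when PSPACE = BPP. The difficulty lies in planning. It remains when the chains are known, independent, two-state and unaffected by the actions, and when only one is played per slot. For general action sets, the single-action benchmark is essentially the best that an efficient policy can guarantee, unless NP ⊆ BPP.

These are worst-case results. The instances of Theorem 2 use very unequal rewards and a small additive gap, so they do not exclude good approximations for channel selection. The action sets of Theorem 5 are not sets of paths. We leave open the complexity of channel selection with equal rewards, and the best approximation ratio for dynamic routing.

## References

[1] Y. Gai, B. Krishnamachari and M. Liu, "Online learning for combinatorial network optimization with restless Markovian rewards," arXiv:1109.1606.

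[2] C. Tekin and M. Liu, "Online learning of rested and restless bandits," arXiv:1102.3508.

[3] H. Liu, K. Liu and Q. Zhao, "Learning in a changing world: Restless multi-armed bandit with unknown dynamics," arXiv:1011.4969.

[4] W. Dai, Y. Gai, B. Krishnamachari and Q. Zhao, "The non-Bayesian restless multi-armed bandit: A case of near-logarithmic regret," arXiv:1011.4752.

[5] C. Tekin and M. Liu, "Optimal adaptive learning in uncontrolled restless bandit problems," arXiv:1107.4042.

[6] R. Ortner, D. Ryabko, P. Auer and R. Munos, "Regret bounds for restless Markov bandits," arXiv:1209.2693.

[7] Y. H. Jung and A. Tewari, "Regret bounds for Thompson sampling in episodic restless bandit problems," arXiv:1905.12673.

[8] O. Barak, T. Gafni, S. Ginzach and K. Cohen, "Learning the myopic policy in restless bandits with unknown Markovian dynamics," arXiv:2612.03635.

[9] C. H. Papadimitriou and J. N. Tsitsiklis, "The complexity of optimal queuing network control," *Math. Oper. Res.*, vol. 24, 1999.

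[10] S. H. A. Ahmad, M. Liu, T. Javidi, Q. Zhao and B. Krishnamachari, "Optimality of myopic sensing in multi-channel opportunistic access," arXiv:0811.0637.

[11] S. Guha, K. Munagala and P. Shi, "Approximation algorithms for restless bandit problems," arXiv:0711.3861.

[12] A. Mok, L. Rosier, I. Tulchinsky and D. Varvel, "Algorithms and complexity of the periodic maintenance problem," *Microprocessing and Microprogramming*, vol. 27, 1989.

[13] A. Bar-Noy, R. Bhatia, J. Naor and B. Schieber, "Minimizing service and operation costs of periodic scheduling," *Math. Oper. Res.*, vol. 27, 2002.

[14] R. Kleinberg and A. Mishra, "NP-hardness and a PTAS for the pinwheel problem," arXiv:2604.13974.

[15] D. Fotakis, S. Kanellopoulos, G. Mitropoulos, A. Pagourtzis, C. Papadimitriou, C. Pergaminelis and T. Tolias, "Pinwheel scheduling is PSPACE-complete," arXiv:2611.34869.

[16] J. B. Orlin, "The complexity of dynamic languages and dynamic optimization problems," *STOC*, 1981.

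[17] S. Even, A. Itai and A. Shamir, "On the complexity of timetable and multicommodity flow problems," *SIAM J. Comput.*, vol. 5, 1976.

[18] A. Shamir, "IP = PSPACE," *J. ACM*, vol. 39, 1992.

[19] S. Goldwasser, Y. T. Kalai and G. N. Rothblum, "Delegating computation: Interactive proofs for Muggles," *J. ACM*, vol. 62, 2015.

[20] A. Borodin, S. Cook and N. Pippenger, "Parallel computation for well-endowed rings and space-bounded probabilistic machines," *Information and Control*, vol. 58, 1983.

[21] U. Feige, M. M. Halldórsson, G. Kortsarz and A. Srinivasan, "Approximating the domatic number," *SIAM J. Comput.*, vol. 32, 2002.

[22] R. Raz, "A parallel repetition theorem," *SIAM J. Comput.*, vol. 27, 1998.

[23] U. Feige, "A threshold of ln n for approximating set cover," *J. ACM*, vol. 45, 1998.
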